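# Temporal Difference Pretraining Can Teach In-Context Learning Only up to a Critical Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A network pretrained by temporal difference (TD) learning on many tasks can evaluate a policy in a new task from a context of $n$ transitions. Existing explanations start from an architecture and from weights that run TD. We instead analyze the pretraining algorithm itself, for arbitrary architectures. Let $H=1/(1-\gamma)$ be the horizon. We prove that the fixed point of the pretraining, over all functions of the prompt, is batch TD with weight $1-\gamma^j$ on the $j$-th oldest transition, up to an error $O(1/n+H/n^2)$. This fixed point is consistent if and only if $H=o(n^2)$, and we compute its limit at the critical scale. We then prove that every network with a linear value head fails once $H\gtrsim n^3$, and once $H\gtrsim n^2$ if it ignores the order of the context. Both exponents are sharp. Holding the context fixed in the bootstrap target removes the barrier.

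## 1 Introduction

In in-context reinforcement learning (ICRL), a network with frozen parameters adapts to a new task by reading its own recent experience (Duan et al., 2016). Wang et al. (2025a) gave a concrete account of this for policy evaluation. They constructed a linear transformer whose layers perform batch TD (Sutton, 1988) on the context. They then observed that these weights appear when a transformer is trained by TD on random tasks, a procedure they call multi-task TD. They asked why TD pretraining produces in-context TD, and gave a partial answer for one layer.

A linear transformer can express only a narrow range of algorithms, so the observation might reflect the architecture more than the pretraining. One might expect a richer network to learn the Bayes estimate of the value instead (Ortega et al., 2019). However, multi-task TD bootstraps from a *shifted* context, in which one transition has entered and the oldest has left. A little information is lost at each shift, and the loss is compounded over the horizon. This leads to three questions.

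- **(Q1)** Which algorithm does multi-task TD select when the architecture imposes no restriction?
- **(Q2)** For which horizons does that algorithm evaluate policies correctly?
- **(Q3)** Can a well-chosen architecture do better?

We answer all three for a class of task distributions that includes the random Boyan's chains of Wang et al. (2025a).

First, we identify the selected algorithm (Theorem 1). It is batch TD in which the $j$-th oldest transition has weight $1-\gamma^j$. For $H=o(n)$, the weights are immaterial and the output matches ordinary batch TD to within less than the sampling error. **In this range, in-context TD is a consequence of the pretraining alone.**

Second, we prove that the selected algorithm is consistent exactly when $H=o(n^2)$ (Theorem 2). At $H\approx\kappa n^2$, it returns the true value smoothed across neighboring tasks by an explicit elliptic operator.

| Horizon | Fixed point of multi-task TD |
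|---|---|
| $H\ll n$ | batch TD, up to $o(n^{-1/2})$ |
| $n\ll H\ll n^{3/2}$ | linearly weighted batch TD, with $4/3$ times the variance |
| $n^{3/2}\lesssim H\ll n^2$ | still consistent |
| $H\approx\kappa n^2$ | a biased limit, computed exactly |
| $H\gg n^2$ | no better than ignoring the observed dynamics |

Third, we prove a lower bound for every network with a linear value head (Theorem 3). It concerns the stochastic training trajectory and does not assume convergence. The critical horizon is $n^2$ for networks that ignore order and $n^3$ for arbitrary networks. Finally, we show that a small change to the bootstrap target yields batch TD at every horizon (Theorem 4).

## 2 Related Works

Question (Q1) continues the work on the emergence of in-context TD. Wang et al. (2025a) place the TD weights in an invariant set of one-layer pretraining. Wang et al. (2025b) show that these weights minimize a pretraining loss in the infinite-depth limit. Xie et al. (2026a,b) obtain such results for chain of thought and softmax attention. Liang and Lai (2026), Mo et al. (2026) and Zhao et al. (2026) give training guarantees for structured transformers. Each of these results is specific to a parameterization. Wang et al. (2025b) and Xie et al. (2026a) also analyze losses in which both terms of the TD error share one context, so the effect studied here does not arise in them.

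Question (Q2) is related to learning with finite memory under partial observability. TD is known to solve a surrogate Markov model in that setting (Singh et al., 1994). Kara and Yüksel (2023) bound the error of the finite-window surrogate from above through filter stability. Our hidden variable is the task, which never mixes, and we obtain a sharp threshold and an exact limit. Chains of Bayesian learners are known to drift back to the prior, in a way related to genetic drift (Griffiths and Kalish, 2007; Reali and Griffiths, 2010). Theorem 2 shows that a drift of this kind is encoded in the TD fixed point, although all training data are real.

For (Q3), we know of no earlier lower bound of this kind. Our proofs borrow several tools:

- the Dirichlet form identity for TD (Ollivier, 2018; Liu and Olshevsky, 2021);
- the parameter norm of a homogeneous network as a potential (Brandfonbrener and Bruna, 2020);
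- the forward-backward martingale decomposition (Lyons and Zheng, 1988);
- correctors built from the Poisson equation (Benveniste et al., 1990).

## 3 Background

**Tasks.** Fix a strongly connected directed graph on a finite state space $\mathcal S$. Let $\Xi$ be the set of transition matrices that are positive exactly on its edges. Dropping one entry per row identifies $\Xi$ with a bounded, open, convex subset of a Euclidean space. We write $\nabla$ for the gradient in these coordinates.

A task consists of $p\in\Xi$ and $z=(r,\phi)$, where $r:\mathcal S\to[-1,1]$ is a reward function and $\phi$ is an injective feature map. Let $\mu_p$ be the stationary distribution of $p$. For $\gamma\in[1/2,1)$, define
$$H=\frac1{1-\gamma},\qquad v_p=(I-\gamma p)^{-1}r,\qquad \rho=\mu_p^\top r .$$
Given the task, $(S_t)_{t\in\mathbb Z}$ is the stationary chain. Its scores and Fisher information are
$$\ell_j=\nabla\log p(S_j|S_{j-1}),\qquad \mathcal I(p)=\mathbb E_p[\ell_1\ell_1^\top].$$
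The inverse $\mathcal I^{-1}$ is block diagonal. Its block for row $a$ is $(\operatorname{diag}(p_a)-p_ap_a^\top)/\mu_p(a)$, where $p_a$ lists the retained entries of that row.

**Multi-Task TD.** The task is drawn at random. The window $X=(S_0,\dots,S_n)$ is presented as the prompt
$$Z=\begin{bmatrix}\phi(S_0)&\cdots&\phi(S_{n-2})&\phi(S_n)\\ \gamma\phi(S_1)&\cdots&\gamma\phi(S_{n-1})&0\\ r(S_0)&\cdots&r(S_{n-2})&0\end{bmatrix}.$$
The last column is the query and the others form the context. Let $Z'$ be the prompt of $X'=(S_1,\dots,S_{n+1})$, and let $R=r(S_n)$. Multi-task TD trains a network $V$ by semi-gradient steps with the TD error
$$\delta=R+\gamma V(Z')-V(Z).$$
This is Algorithm 1 of Wang et al. (2025a) with stationary trajectories, indexed so that the prompt spans $n$ transitions.

To compare horizons, we normalize the output and the true value as
$$u=(1-\gamma)V(Z),\qquad \bar v=(1-\gamma)v_p(S_n).$$
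We write $\|\cdot\|$ for the $L^2$ norm over all randomness, so $H^2\|u-\bar v\|^2$ is the mean square value error. Bounded convergence gives $\|\bar v-\rho\|\to0$ as $H\to\infty$.

**The Unrestricted Fixed Point.** Since $Z$ and $Z'$ have the same law, $V\mapsto\mathbb E[R+\gamma V(Z')\mid Z]$ is a $\gamma$-contraction in $L^2$ and in $L^\infty$. Let $u_*$ be its normalized fixed point. Then $|u_*|\le1$, and every network satisfies
$$\|u-u_*\|\le\big\|\mathbb E[\delta\mid Z]\big\|. \tag{1}$$
Statements about $u_*$ therefore transfer to any network that makes its expected TD error small.

**Assumptions.** Define
$$\sigma^2=\mathbb E\operatorname{Var}(\rho\mid z),\qquad \mathcal E(f,g)=\mathbb E[\nabla f^\top\mathcal I^{-1}\nabla g],\qquad\mathcal E(f)=\mathcal E(f,f).$$
At long horizons, $\sigma$ is the error of the best predictor that knows the rewards and features but sees no transitions. Let $A$ be the event that every edge occurs in the context.

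**Assumption 3.1.** The matrix $p$ is independent of $z$ and has a bounded, positive, locally Lipschitz density $\pi$ on $\Xi$. Moreover, $\sigma>0$.

**Assumption 3.2.** The context determines whether $A$ occurs, and on $A$ it determines $z$.

**Assumption 3.3.** There are compactly supported Lipschitz functions $\chi_i:\Xi\to[0,1]$ with $\chi_i\to1$ pointwise and $\mathcal E(\chi_i)\to0$.

These hold throughout. By Assumption 3.2, the prompt carries the same information as $(X,z)$ on $A$. Assumption 3.3 is used only at the critical scale of Theorem 2. Appendix A.7 verifies all three for the random Boyan's chains of Wang et al. (2025a, Algorithm 2).

## 4 TD Pretraining Does Select a Weighted In-Context TD

This section answers (Q1). For positive weights $w_j$, consider tabular batch TD on the context:
$$v\leftarrow v+\alpha\sum_{j=1}^{n-1}w_j\big(r(S_{j-1})+\gamma v(S_j)-v(S_{j-1})\big)\mathbf 1_{S_{j-1}}. \tag{2}$$
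On $A$, its fixed point is $v_P$, where $P$ is the empirical transition matrix with transition $j$ counted $w_j$ times. Its prediction is $(1-\gamma)v_P(S_n)$, which we set to zero off $A$. Write $U_{\rm TD}$ for this prediction when $w_j\equiv1$, and $U_\gamma$ when
$$w_j=1-\gamma^j .$$

**Theorem 1 (Fixed point as weighted TD).** *For every compact $K\subset\Xi$ there is a constant $C_K$ such that, for all $n\ge2$ and $\gamma\in[1/2,1)$,*
$$\mathbb E\big[\mathbf 1_{p\in K}\,|u_*-U_\gamma|\big]\le C_K\Big(\frac1n+\frac H{n^2}\Big).$$

The proof is in Appendix A.2. Transition $j$ leaves the window after $j$ shifts, and $1-\gamma^j=(1-\gamma)\sum_{t<j}\gamma^t$. Each transition is thus weighted by its discounted remaining lifetime. With one-hot features, the transformer of Wang et al. (2025a, Theorem 1) runs (2) if its mask is replaced by $\operatorname{diag}(w_1,\dots,w_{n-1},0)$.

For $H=o(n^{3/2})$, the bound is below the sampling error $n^{-1/2}$, which is the scale at which consistent estimators such as TD and Monte Carlo differ. The theorem therefore determines the estimator and its variance. Define
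$$\Phi(\lambda)=\frac{\int_0^1(1-e^{-t/\lambda})^2\,dt}{\big(\int_0^1(1-e^{-t/\lambda})\,dt\big)^2},\qquad\Phi(0)=1,\quad\Phi(\infty)=\frac43 .$$

**Corollary 1.** *Let $n\to\infty$.*

*(a) If $H=o(n)$, then $\sqrt n\,(u_*-U_{\rm TD})\to0$ in probability.*

*(b) If $H\to\infty$, $H=o(n^{3/2})$ and $H/n\to\lambda\in[0,\infty]$, then*
$$\sqrt n\,(u_*-\bar v)\Rightarrow\big(\Phi(\lambda)\,\nabla\rho^\top\mathcal I^{-1}\nabla\rho\big)^{1/2}\xi,$$
*where $\xi$ is standard normal and independent of the task. The same holds for $U_{\rm TD}$ with $1$ in place of $\Phi(\lambda)$.*

The proof is in Appendix A.3. Since $\Phi(\lambda)>1$ for $\lambda>0$, pretraining selects an estimator strictly worse than batch TD as soon as the horizon is comparable to the context length.

## 5 TD Pretraining Fails at Quadratic Horizons

We turn to (Q2). Let $\mathcal W$ be the Hilbert space of square-integrable functions $f(p,z)$ that have a weak gradient in $p$ with $\mathcal E(f)<\infty$. Define
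$$f_\kappa=\operatorname*{arg\,min}_{f\in\mathcal W}\ \|f-\rho\|^2+2\kappa\,\mathcal E(f).$$

**Theorem 2 (Critical horizon).** *Let $n\to\infty$ and $H/n^2\to\kappa\in[0,\infty]$.*

*(a) If $\kappa=0$, then $\|u_*-\bar v\|\to0$.*

*(b) If $0<\kappa<\infty$, then $\|u_*-f_\kappa\|\to0$, and $\|u_*-\bar v\|\to\|f_\kappa-\rho\|>0$.*

*(c) If $\kappa=\infty$, then $\liminf\|u_*-\bar v\|\ge\sigma$.*

*In particular, $\|u_*-\bar v\|\to0$ if and only if $H=o(n^2)$.*

The proof is in Appendix A.4. The limit solves
$$f-2\kappa\,\pi^{-1}\operatorname{div}\big(\pi\,\mathcal I^{-1}\nabla f\big)=\rho .$$
This is the Bellman equation of a task that diffuses in the Fisher metric, with the pretraining distribution as its equilibrium. The network predicts as if the task were drifting, although no task in the data ever changes.

As an example, let a state $o$ with reward $0$ lead to a state with reward $1$ with probability $p$, and otherwise to a state with reward $-1$. Both return to $o$, and $p$ is uniform. Then $\rho=p-\frac12$ and $\mathcal I^{-1}=2p(1-p)$. Integration by parts gives $\mathcal E(\rho,g)=4\,\mathbb E[\rho g]$, so
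$$f_\kappa=\frac{\rho}{1+8\kappa}.$$

The failure is not caused by a shortage of context data. The estimator $U_{\rm TD}$ reads the same prompt and is consistent uniformly in $\gamma$ (Lemma A.1).

## 6 No Architecture Can Pass Cubic Horizons

A restricted network need not approach $u_*$, so (Q3) requires a different argument. Let the network at training step $k$ be $V_k=\theta_k^\top\psi_k(Z)$, with a linear head $\theta_k$ and a body $\psi_k$. Each step draws a fresh task and window and sets
$$\theta_{k+1}=\theta_k+\alpha_k\,\delta\,\psi_k(Z). \tag{3}$$
**The body may have any size and may be updated from past samples by any rule.** We require only $\mathbb E|\theta_0|^2<\infty$ and deterministic step sizes $\alpha_k>0$ with
$$\sum_k\alpha_k=\infty,\qquad\alpha_k\sup|\psi_k|^2\le\tfrac14 .$$
With $u_k=(1-\gamma)V_k(Z)$ evaluated on a fresh sample, the long-run error is
$$\mathrm{Err}^2=\liminf_{T\to\infty}\frac{\sum_{k<T}\alpha_k\|u_k-\bar v\|^2}{\sum_{k<T}\alpha_k}.$$

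We call the network *order-blind* if every $\psi_k$ is invariant under permutations of the context columns. The linear and softmax transformers trained by Wang et al. (2025a) are order-blind at every depth. They fit (3) once their output is multiplied by a trainable scalar.

**Theorem 3 (Barrier for all architectures).** *Let $q=2$ for order-blind networks and $q=3$ for arbitrary networks. Let $n\to\infty$, with the network and its training allowed to depend on $n$.*

*(a) If $\liminf H/n^q>0$, then $\liminf\mathrm{Err}>0$. If $H/n^q\to\infty$, then $\liminf\mathrm{Err}\ge\sigma$.*

*(b) On random Boyan's chains, if $H\to\infty$ and $H=o(n^q)$, then some network of the corresponding class, trained by (3), has $\mathrm{Err}\to0$.*

The proof is in Appendix A.5. The networks in (b) are single attention heads with fixed attention weights, uniform for $q=2$ and tent-shaped for $q=3$. Hence, for $n^2\ll H\ll n^3$, a model with one trainable parameter succeeds. By (1) and Theorem 2, every model that drives its expected TD error to zero fails in that same range.

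**Freezing the Context.** The barrier can be removed by changing the pretraining. Given the task, draw a stationary transition $(S,S')$ independently of the context. Let $Z$ and $Z'$ share the same context, with queries $\phi(S)$ and $\phi(S')$, and let $R=r(S)$. Let $u_\circ$ be the normalized unrestricted fixed point of this scheme.

**Theorem 4 (Frozen context as batch TD).** *Evaluate $U_{\rm TD}$ at the query $S$. For every compact $K\subset\Xi$ there is $C_K$ such that, for all $n\ge 2$ and $\gamma\in[1/2,1)$,*
$$\mathbb E\big[\mathbf 1_{p\in K}|u_\circ-U_{\rm TD}|\big]\le C_K/n .$$

The proof is in Appendix A.6.

## 7 Conclusion

The outcome of multi-task TD is governed by how the horizon compares with the context length. At short horizons, the pretraining selects batch TD with no help from the architecture. At longer horizons it selects a recency-weighted variant, and at quadratic horizons it stops being consistent. Architectural restrictions can postpone the failure to cubic horizons and no further.

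The results have limitations. We treat finite state spaces and stationary windows, and the constants deteriorate near the boundary of $\Xi$. Theorems 1, 2 and 4 describe population fixed points and do not assert that a given network reaches them. Theorem 3 uses one window per sampled task. Finally, the long-horizon error we measure is dominated by the task-dependent level of the value function, and we make no claim about control.

## A Proofs

### A.1 Preliminaries

Constants may depend on the task distribution and on fixed compact sets, thresholds and test functions. They do not depend on $n$, $\gamma$, $z$ or the network. We take $n$ large, since Theorems 1 and 4 are trivial for bounded $n$.

For a function $u$ of the window, write $u'=u(X')$ and $d=u'-u$. Stationarity gives $\mathbb E[du]=-\frac12\|d\|^2$. Since $\delta=R-u+\gamma Hd$,
$$\mathbb E[\delta u]=\mathbb E[(R-u)u]-\tfrac{\gamma H}{2}\|d\|^2. \tag{4}$$

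Call weights $0<w_1\le\dots\le w_n$ with sum $W$ *admissible* if $w_n\le2W/n$. The weights $1$, $j$ and $1-\gamma^j$ are admissible, because each satisfies $w_j\ge jw_n/n$.

Let $e_j$ be the indicator of the edge $(S_{j-1},S_j)$. Put
$$c=\frac1W\sum_{j=1}^nw_je_j,\qquad c(a)=\sum_bc(a,b),\qquad P(c)(b|a)=\frac{c(a,b)}{c(a)}.$$
For uniform weights we write $\nu$ for $c$ and $\hat p$ for $P(\nu)$. Finally, let $\varepsilon_p(a,b)=r(a)+\gamma v_p(b)-v_p(a)$.

**Lemma A.1.** *Let $K\subset\Xi$ be compact and let the weights be admissible.*

*(a) On $K$, the functions $(1-\gamma)v_p$ and $\varepsilon_p$ are bounded in $C^2$, and $(1-\gamma)(I-\gamma p)^{-1}=\mathbf 1\mu_p^\top+O(1-\gamma)$ in $C^2$.*

*(b) If $P(c)\in K$, then $c(a)=\mu_{P(c)}(a)+O(1/n)$.*

*(c) For $p\in K$ and fixed $\eta>0$, we have $\mathbb P_p\big(|c(a,b)-\mu_p(a)p(b|a)|>\eta\big)\le Ce^{-n/C}$.*

*(d) For $p\in K$ and $\mu_p^\top g=0$, both $|\mathbb E_p[u\,g(S_n)]|$ and $|\mathbb E_p[u'g(S_0)]|$ are at most $C|g|(\mathbb E_pd^2)^{1/2}$.*

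*Proof.* (a) With $\Pi=\mathbf 1\mu_p^\top$,
$$(I-\gamma p)^{-1}=\gamma H\,\Pi+(I-\gamma(p-\Pi))^{-1}.$$
By irreducibility, the last inverse is smooth on $\Xi\times[0,1]$. The term $\gamma H\Pi$ cancels in $\varepsilon_p(a,b)=\gamma(v_p(b)-(pv_p)(a))$.

(b) Every probability vector $x$ satisfies $(x-\mu_p)^\top(I-p+\Pi)=x^\top(I-p)$. Hence $|x-\mu_p|\le C|x^\top(I-p)|$ for $p\in K$. Summation by parts shows that the two marginals of $c$ differ by at most $2w_n/W\le4/n$. Apply the inequality to $x=(c(a))_a$ and the matrix $P(c)$.

(c) The quantity $c(a,b)-c(a)p(b|a)$ is a sum of $n$ martingale differences of size at most $2/n$. Use Azuma's inequality, and then the inequality from (b) with the matrix $p$.

(d) Solve $h-ph=g$ with $|h|\le C|g|$. The Markov property and stationarity give
$$\mathbb E_p[u\,g(S_n)]=\mathbb E_p[u\,(h(S_n)-h(S_{n+1}))]=\mathbb E_p[d\,h(S_{n+1})].$$
For the second bound, solve the same equation for the reversed chain. Then $\mathbb E_p[u'g(S_0)]=\mathbb E_p[u'(h(S_0)-h(S_{-1}))]$, and we shift time in the last term. ∎

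**Lemma A.2.** *(a) Fix $\eta>0$. If $\nu\ge\eta$ on every edge, then for $j\le3$,*
$$\mathbb E[p\mid X]=\hat p+O(n^{-1}),\quad\operatorname{Cov}(p\mid X)=\frac{\mathcal I(\hat p)^{-1}}n+O(n^{-3/2}),\quad\mathbb E[|p-\hat p|^j\mid X]=O(n^{-j/2}).$$

*(b) Let $y(p,X)$ vanish for $p$ outside a fixed compact set $K$, and have uniformly bounded $C^2$ norm in $p$. Then $\|\mathbb E[y\mid X]-y\|\le Cn^{-1/2}$ and*
$$\Big\|\mathbb E[y\mid X,X']-\mathbb E[y\mid X]-\tfrac1n\nabla y^\top\mathcal I^{-1}\ell_{n+1}\Big\|\le Cn^{-3/2}. \tag{5}$$

*Proof.* (a) The posterior is a product of Dirichlet laws with parameters $n\nu(a,b)+1$, reweighted by $g(p)=\pi(p)\mu_p(S_0)$. The Dirichlet product has mean $\hat p+O(1/n)$, and its $j$-th absolute moment about $\hat p$ is $O(n^{-j/2})$ for each $j$. Its covariance block for row $a$ is
$$\frac{\operatorname{diag}(\hat p_a)-\hat p_a\hat p_a^\top}{n\nu(a)}+O(n^{-2}).$$
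Here $\nu(a)=\mu_{\hat p}(a)+O(1/n)$ by Lemma A.1(b). Since $\hat p$ lies in a fixed compact set, Assumption 3.1 gives $g(p)/g(\hat p)=1+O(|p-\hat p|)$ on all of $\Xi$. Reweighting therefore changes a $j$-th moment about $\hat p$ by $O(n^{-(j+1)/2})$.

(b) Choose $\eta$ with $\mu_p(a)p(b|a)\ge2\eta$ for all $p\in K$ and all edges. Off the event in (a), all terms have exponentially small norm, by conditional Jensen and Lemma A.1(c).

On that event, the first bound follows from (a). If $(S_n,S_{n+1})=(a,b)$, then Bayes' rule and Taylor's formula give
$$\mathbb E[y\mid X,X']-\mathbb E[y\mid X]=\frac{\operatorname{Cov}(y,p(b|a)\mid X)}{\mathbb E[p(b|a)\mid X]}=\frac1n\big(\nabla y^\top\mathcal I^{-1}\ell_{n+1}\big)\Big|_{\hat p}+O(n^{-3/2}).$$
The function in parentheses is uniformly Lipschitz in $p$. Evaluating it at $p$ instead of $\hat p$ therefore adds an error of norm $O(n^{-3/2})$. ∎

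### A.2 Proof of Theorem 1

Choose $\chi\in C_c^\infty(\Xi;[0,1])$ equal to $1$ on $K$. Choose $\eta$ with $\mu_p(a)p(b|a)\ge2\eta$ on the support of $\chi$, for all edges. Use the weights $w_j=1-\gamma^j$, and call a window *good* if $c\ge\eta$ and $\nu\ge\eta$ on every edge.

Fix $z$. For a window $x$ with last state $s$, set $U(x)=(1-\gamma)v_{P(c)}(s)$. This differs from $U_\gamma$ only by including transition $n$, so $U=U_\gamma+O(1/n)$ on good windows.

Let $x'$ be a successor of $x$, with last state $s'$ and weighted frequencies $c'$. A shift changes $c$ and $\nu$ by $O(1/n)$. Good windows and their successors therefore have $P(c)$ and $\hat p$ in a fixed compact set.

Let $(X_t)$ be the stationary Markov chain on windows whose consecutive pairs have the law of $(X,X')$. Good windows lie in $A$. By Assumptions 3.1 and 3.2, for almost every $z$ and every good $x$,
$$u_*(x)=(1-\gamma)r(s)+\gamma\,\mathbb E_x[u_*(X_1)]. \tag{6}$$
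We show that a small correction of $U$ nearly solves (6).

**Claim 1.** *Let $\beta=(1-\gamma)n/W$ and $\varepsilon=\varepsilon_{P(c)}$. Then $\beta\asymp1-\gamma+1/n$ and $\beta|\nu-c|=O(1/n)$. For good $x$,*
$$(1-\gamma)r(s)+\gamma U(x')-U(x)=\beta\big(\varepsilon(s,s')-\langle\nu,\varepsilon\rangle\big)+O(\beta/n). \tag{7}$$

With $w_0=0$, the weights satisfy $\gamma w_{j-1}=w_j-(1-\gamma)$. Hence
$$\gamma c'=c-\beta\nu+\frac{\gamma w_n}{W}e_{n+1}. \tag{8}$$
Comparing total masses gives $\beta=1-\gamma+\gamma w_n/W$, where $1/n\le w_n/W\le2/n$. Rearranging (8) then gives
$$\beta(\nu-c)=\gamma(c-c')+\frac{\gamma w_n}W(e_{n+1}-c)=O(1/n).$$

Let $D=(1-\gamma)(I-\gamma P(c))^{-1}$. Differentiating the Bellman equation of $P(c)$ in $c$ and using Lemma A.1(a),
$$U(x')=(1-\gamma)v_{P(c)}(s')+\sum_{a,b}\frac{D(s',a)}{c(a)}(c'-c)(a,b)\,\varepsilon(a,b)+O(n^{-2}).$$
By Lemma A.1(a,b), $D(s',a)/c(a)=1+O(\beta)$. Also $\langle c,\varepsilon\rangle=0$. The left side of (7) is thus
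$$(1-\gamma)\varepsilon(s,s')+\gamma\langle c',\varepsilon\rangle+O(\beta/n).$$
Substituting (8) proves the claim.

**Claim 2.** *There is a function $\widetilde U=U+O(1/n)$, defined on good windows and their successors, that satisfies (6) up to $O(\beta/n)$.*

Put $\bar\varepsilon(a)=\sum_b\hat p(b|a)\varepsilon(a,b)$. This sum vanishes when $\hat p$ is replaced by $P(c)$. So $\bar\varepsilon=O(|\nu-c|)$, and $\beta\bar\varepsilon=O(1/n)$ by Claim 1.

By Lemma A.2(a), the law of $s'$ given $x$ is $\hat p(\cdot|s)+O(1/n)$. Together with Lemma A.1(b), this shows that the conditional mean of (7) is
$$\beta\big(\bar\varepsilon(s)-\mu_{\hat p}^\top\bar\varepsilon\big)+O(\beta/n). \tag{9}$$

Define
$$h_x=(I-\hat p+\mathbf 1\mu_{\hat p}^\top)^{-1}\bar\varepsilon,\qquad\widetilde U(x)=U(x)+\beta h_x(s).$$
Then $\beta h_x=O(1/n)$ and $h_x-\hat ph_x=\bar\varepsilon-(\mu_{\hat p}^\top\bar\varepsilon)\mathbf 1$. Since $h_x$ is a Lipschitz function of $(c,\nu)$, we also have $h_{x'}-h_x=O(1/n)$. The correction therefore adds
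$$\beta\big(\gamma\,\mathbb E_x[h_{x'}(s')]-h_x(s)\big)=\beta(\hat ph_x-h_x)(s)+O(\beta/n)+O((1-\gamma)/n)$$
to the residual. This cancels the main term of (9). Since $1-\gamma\le\beta$, the claim follows.

**Claim 3.** *Let $\tau$ be the first time at which $X_t$ is not good. Then $\mathbb E[\mathbf 1_{p\in K}\,\mathbb E_X\gamma^\tau]\le C(1/n+H/n^2)$.*

Let $F(X)=\mathbb E[\chi(p)\mid X]$ and $G(X,X')=\mathbb E[\chi(p)\mid X,X']$. The pairs $(p,X)$ and $(p,X')$ have the same law, so $\mathbb E[G\mid X]=F(X)$ and $\mathbb E[G\mid X']=F(X')$. With $G_t=G(X_t,X_{t+1})$, write
$$F(X_{t+1})-F(X_t)=\big(G_t-F(X_t)\big)-\big(G_t-F(X_{t+1})\big).$$
The first terms are martingale differences for $(X_t)$. The second terms are martingale differences for its time reversal. Both have second moment $\|G\|^2-\|F\|^2$, which is $O(n^{-2})$ by (5). Doob's inequality in each direction gives
$$\mathbb E\max_{t\le T}|F(X_t)-F(X_0)|^2\le CT/n^2.$$

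By Lemma A.1(c),
$$\mathbb P(F(X)\ge\tfrac12,\ X\text{ not good})\le2\,\mathbb E[\chi(p)\mathbf 1_{X\text{ not good}}]\le Ce^{-n/C}.$$
Suppose $F(X_0)\ge3/4$ and $\tau\le T$. Then either $F$ moves by $1/4$ by time $T$, or the event just bounded occurs at some $t\le T$. By stationarity,
$$\mathbb P(F(X_0)\ge\tfrac34,\ \tau\le T)\le CT/n^2+C(T+1)e^{-n/C}.$$
Sum this bound using $\gamma^\tau=(1-\gamma)\sum_{T\ge0}\gamma^T\mathbf 1_{\tau\le T}$, which gives $O(H/n^2)$. Finally, Lemma A.2(b) gives
$$\mathbb P(p\in K,\ F(X)<\tfrac34)\le16\|F-\chi\|^2\le C/n .$$
This proves the claim.

To finish, (6) and Claim 2 give $(u_*-\widetilde U)(x)=\gamma\,\mathbb E_x[(u_*-\widetilde U)(X_1)]+O(\beta/n)$ on good windows. Iterating until time $\tau$,
$$|u_*(x)-U_\gamma(x)|\le C\big(1/n+H\beta/n+\mathbb E_x\gamma^\tau\big).$$
This also holds on the other windows, where $\tau=0$. Since $H\beta/n\le1/n+2H/n^2$, Claim 3 completes the proof. ∎

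### A.3 Proof of Corollary 1

Exhausting $\Xi$ by compact sets, Theorem 1 gives $\sqrt n(u_*-U_\gamma)\to0$ in probability whenever $H=o(n^{3/2})$. Now condition on the task. Including transition $n$ changes each estimator by $O_{\mathbb P}(1/n)$.

The $(a,b)$ entry of $\mathcal I^{-1}\ell_j$ is $\mathbf 1_{S_{j-1}=a}(\mathbf 1_{S_j=b}-p(b|a))/\mu_p(a)$. Since $c(a)\to\mu_p(a)$ in probability,
$$P(c)-p=\sum_j\frac{w_j}W\,\mathcal I^{-1}\ell_j+o_{\mathbb P}(n^{-1/2}).$$
For $w_j=1-\gamma^j$, Riemann sums give $n\sum_j(w_j/W)^2\to\Phi(\lambda)$.

In case (a) we have $\lambda=0$, so $n\sum_j(w_j/W-1/n)^2\to0$. The scores are orthogonal, so $P(c)-\hat p=o_{\mathbb P}(n^{-1/2})$. Lemma A.1(a) transfers this to the predictions.

In case (b), we apply the martingale central limit theorem. The increments are $O(n^{-1/2})$ after scaling by $\sqrt n$. The conditional covariances converge, by the ergodic theorem and summation by parts. Thus $\sqrt n(P(c)-p)\Rightarrow N(0,\Phi(\lambda)\mathcal I^{-1})$. By Lemma A.1(a), the gradient of $(1-\gamma)v_p(s)$ tends to $\nabla\rho$ for every $s$, and the delta method concludes. Uniform weights give the factor $1$ in the same way. ∎

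### A.4 Proof of Theorem 2

For (a), Lemma A.1(a,c) gives $U_\gamma-\bar v\to0$ in probability. Theorem 1 and the bound $|u_*-\bar v|\le2$ then give convergence in $L^2$.

Now let $\kappa\in(0,\infty]$ and write $u=u_*$. Since $\mathbb E[\delta u]=0$, identity (4) yields
$$\tfrac{\gamma H}2\|d\|^2=\mathbb E[(R-u)u]\le\tfrac14. \tag{10}$$
Hence $\|d\|\le H^{-1/2}=O(1/n)$. Define
$$\bar u_n=\mathbb E[u\mid p,z],\qquad J_n=n\,\mathbb E[d\,\ell_{n+1}\mid p,z].$$
By Cauchy–Schwarz, $J_n^\top\mathcal I^{-1}J_n\le n^2\mathbb E[d^2\mid p,z]$. Every subsequence therefore has a further subsequence along which $\bar u_n\rightharpoonup f$ and $\mathcal I^{-1/2}J_n\rightharpoonup\mathcal I^{-1/2}J$ weakly in $L^2$. It suffices to argue along such a subsequence. Weak lower semicontinuity gives
$$\mathbb E[J^\top\mathcal I^{-1}J]\le\liminf n^2\|d\|^2. \tag{11}$$
Below, $\zeta$ denotes any bounded function of $z$.

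**Claim 1.** *For $y$ as in Lemma A.2(b),*
$$n^2\,\mathbb E[\zeta dy]=n\,\mathbb E\big[\zeta d\,\nabla y^\top\mathcal I^{-1}\ell_{n+1}\big]-\frac{n^2}{\gamma H}\mathbb E[\zeta(R-u)y]+o(1). \tag{12}$$

By Assumption 3.2, $\zeta\,\mathbb E[y\mid X]\mathbf 1_A$ is a function of $Z$. By Lemma A.1(c), $\mathbb E[y\mid X]\mathbf 1_{A^c}$ has exponentially small norm. The fixed-point equation $\mathbb E[(1-\gamma)(R-u)+\gamma d\mid Z]=0$ thus gives
$$\mathbb E\big[\zeta d\,\mathbb E[y\mid X]\big]=-\frac1{\gamma H}\mathbb E\big[\zeta(R-u)\,\mathbb E[y\mid X]\big]+O(e^{-n/C}).$$
Since $z$ is independent of $p$ and the states, $\mathbb E[\zeta dy]=\mathbb E[\zeta d\,\mathbb E[y\mid X,X']]$. Now apply both bounds of Lemma A.2(b), using $\|d\|=O(1/n)$ and $n^2/H=O(1)$.

**Claim 2.** *$f\in\mathcal W$ and $J=2\nabla f$.*

Let $T=\sum_{j=1}^n(j/n)\ell_j$, and let $T'$ be its one-step shift. Then
$$n(T-T')=\sum_{j=1}^{n+1}\ell_j-(n+1)\ell_{n+1}.$$
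Conditionally on the task, stationarity, the score identity and the martingale property respectively give
$$\mathbb E_p[dT]=\mathbb E_p[u'(T-T')],\qquad\nabla\bar u_n=\mathbb E_p\Big[u'\Big(\nabla\log\mu_p(S_0)+\sum_{j=1}^{n+1}\ell_j\Big)\Big],\qquad\mathbb E_p[u\,\ell_{n+1}]=0 .$$
Lemma A.1(d) bounds the term containing $\nabla\log\mu_p(S_0)$. Hence, on compact sets,
$$n\,\mathbb E_p[dT]=\nabla\bar u_n-(1+1/n)J_n+O\big((\mathbb E_pd^2)^{1/2}\big). \tag{13}$$

Take a smooth, compactly supported vector field $B(p)$, and apply (12) to $y=B^\top T/n$. The scores are orthogonal, so $\|y\|=O(n^{-1/2})$. We have $\mathbb E_p\nabla\ell_1=-\mathcal I$, so Lemma A.1(c) with weights $j$ gives $\nabla y\to-\frac12\mathcal IB$ in $L^2$. Therefore
$$n\,\mathbb E[\zeta d\,B^\top T]=-\tfrac12\mathbb E[\zeta B^\top J_n]+o(1).$$
Comparing with (13), we get $\mathbb E[\zeta B^\top(\nabla\bar u_n-\frac12J_n)]\to0$.

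Integrate by parts in $p$ and pass to the limit, using a countable dense family of fields $B$. For almost every $z$ and all $B$,
$$-\int f\operatorname{div}(\pi B)\,dp=\frac12\int\pi B^\top J\,dp.$$
Thus $\pi f$ has weak gradient $f\nabla\pi+\frac12\pi J$. Since $1/\pi$ is locally Lipschitz, the product rule gives $\nabla f=J/2$. Then (11) gives $f\in\mathcal W$.

If $\kappa=\infty$, then $n\|d\|\to0$, so $\nabla f=0$ and $f$ depends only on $z$. By Jensen's inequality and weak lower semicontinuity, $\liminf\|u-\rho\|\ge\|f-\rho\|\ge\sigma$. This proves (c). From now on, $\kappa<\infty$.

**Claim 3.** *$f=f_\kappa$.*

Apply (12) to a function $y\in C_c^\infty(\Xi)$ of $p$ alone. The left side vanishes by stationarity. By Claim 2, the limit of the identity is
$$2\kappa\,\mathcal E(f,g)=\mathbb E[(\rho-f)g]\qquad\text{for }g=\zeta y. \tag{14}$$

These products span a dense subspace of $\mathcal W$. Indeed, bounded functions are dense by truncation. For bounded $g$, Assumption 3.3 gives $\chi_ig\to g$ in $\mathcal W$, because
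$$\nabla(\chi_ig)-\nabla g=(\chi_i-1)\nabla g+g\nabla\chi_i .$$
On a compact support, the norm of $\mathcal W$ is equivalent to the usual $H^1$ norm in $p$, integrated over $z$. There we mollify in $p$ and approximate by simple functions of $z$.

So (14) holds for all $g\in\mathcal W$. This is the optimality condition that characterizes $f_\kappa$.

**Claim 4.** *$\|u-f\|\to0$.*

We have $\mathbb E[(R-\rho)u]\to0$. On a compact set $K$ this follows from Lemma A.1(d), and the remainder is at most $2\,\mathbb P(p\notin K)$. Now use (10), (11), Claim 2, and (14) with $g=f$:
$$\limsup\|u\|^2\le\mathbb E[\rho f]-\tfrac\kappa2\cdot4\,\mathcal E(f)=\|f\|^2 .$$
Since $\mathbb E[uf]\to\|f\|^2$, the claim follows.

Finally, if $f_\kappa=\rho$, then (14) gives $\mathcal E(\rho)=0$, contradicting $\sigma>0$. This proves (b). The last assertion of the theorem follows by passing to subsequences on which $H/n^2$ converges in $[0,\infty]$. ∎

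### A.5 Proof of Theorem 3

We first show that a function which barely changes under a shift cannot depend much on the dynamics.

**Lemma A.3.** *Let $K\subset\Xi$ be compact. Let $u$ be any function of the window, and set $\bar u(p)=\mathbb E_pu$. For $p\in K$,*
$$\operatorname{Var}_pu\le Cn^2\,\mathbb E_pd^2,\qquad|\nabla\bar u(p)|^2\le Cn^q\,\mathbb E_pd^2,$$
*where $q=3$ in general and $q=2$ if $u$ is order-blind.*

*Proof.* Fix $p$ and subtract a constant so that $\mathbb E_pu=0$. All norms in this proof are under $\mathbb P_p$. Let $u_t=u(S_{t-n},\dots,S_t)$, so that $\|u_{t+i}-u_t\|\le i\|d\|$.

Choose $i_0$, uniformly on $K$, so that $i_0^{-1}\sum_{i=1}^{i_0}p^i$ has norm at most $1/2$ on mean-zero functions in $L^2(\mu_p)$. By the Markov property, some $i\le i_0$ satisfies $\mathbb E_p[u_0u_{n+i}]\le\frac12\|u\|^2$. Hence
$$\|u\|\le\|u_{n+i}-u_0\|\le(n+i_0)\|d\|.$$
This is the first bound. Next, $\nabla\bar u=\mathbb E_p[u\Lambda]$, where $\Lambda=\nabla\log\mu_p(S_0)+\sum_{j=1}^n\ell_j$ has norm $O(\sqrt n)$. This gives the case $q=3$.

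Now let $u$ be order-blind, and fix a state $o$. Let $M_t$ count the complete excursions from $o$ inside $[t-n,t-1]$. Let $L_1,\dots,L_{M_n}$ be the sums of the scores over the excursions inside $[0,n-1]$. Hitting times of $o$ have uniformly geometric tails in both time directions, so $\|\Lambda-\sum_iL_i\|\le C$.

Permuting these excursions preserves the probability of the window, the count $M_n$ and the value of $u$. Therefore
$$\nabla\bar u=\mathbb E_p[u_nM_nL]+O(\|u\|),$$
where $L$ is the score of the last excursion completed by time $n-1$.

Let that excursion start at time $n-N$. Then $N$ has uniformly geometric tails, $|L|\le CN$, and $|M_n-M_{n-N}|\le N$. Splitting over the values of $N$ and using Cauchy–Schwarz,
$$\big|\mathbb E_p[(u_nM_n-u_{n-N}M_{n-N})L]\big|\le C\sum_i i^2\,\mathbb P_p(N=i)^{1/2}\big(n\|d\|+\|u\|\big)\le Cn\|d\|.$$

It remains to show that $\mathbb E_p[u_{n-N}M_{n-N}L]=0$. Let $\tau_1<\tau_2$ be the first two visits to $o$ after time $0$. Shifting time by $n-i$ turns $\{N=i\}$ into $\{S_0=o,\ \tau_1\le i-1<\tau_2\}$. Summing over $i$,
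$$\mathbb E_p[u_{n-N}M_{n-N}L]=\mathbb E_p\Big[u_0M_0\mathbf 1_{S_0=o}\Big(\sum_{j=1}^{\tau_1}\ell_j\Big)(\tau_2-\tau_1)\Big].$$
Given $S_0=o$, the past, the first excursion and the second excursion are independent. The sum of scores has mean zero by optional stopping, so the expectation vanishes. ∎

**Proof of (a).** Update (3) and the step size condition give
$$\mathbb E|\theta_{k+1}|^2\le\mathbb E|\theta_k|^2+\alpha_k\,\mathbb E\big[2H\delta u_k+\tfrac14\delta^2\big].$$
Pick $k<T$ at random with probability proportional to $\alpha_k$. Let $u=u_k$ and $e=\|u-\rho\|$. The selected network is independent of the sample on which it is evaluated.

Sum the last inequality over $k<T$, and use $\mathbb E|\theta_T|^2\ge0$, identity (4), and $\delta=R-u+\gamma Hd$. This gives
$$0\le o_T(1)+2H\,\mathbb E[(R-u)u]+\tfrac12\|R-u\|^2-\big(\gamma-\tfrac{\gamma^2}2\big)H^2\|d\|^2,$$
where $o_T(1)\to0$ as $T\to\infty$.

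Since $\mathbb E[R\mid p,z]=\rho$, we have $\|R-\rho\|\le1$ and $\|R-2\rho\|=\|R\|\le1$. Hence $\frac12\|R-u\|^2\le1+e^2$, and
$$\mathbb E[(R-u)u]=\mathbb E[(R-2\rho)(u-\rho)]-e^2\le e-e^2.$$
As $\gamma-\gamma^2/2\ge1/4$, we conclude that
$$\|d\|^2\le\frac{8e}H+\frac4{H^2}+o_T(1). \tag{15}$$

Let $K\subset\Xi$ be compact and convex with nonempty interior. Put
$$\sigma_K^2=\inf_\zeta\mathbb E[\mathbf 1_{p\in K}(\rho-\zeta(z))^2],$$
so that $\sigma_K\to\sigma$ as $K\uparrow\Xi$. Condition on $z$ and on the network, and let $\zeta$ be the average of $\bar u$ over $K$. The density $\pi$ is bounded above and below on $K$. The Poincaré inequality on $K$ and Lemma A.3 therefore give
$$\mathbb E[\mathbf 1_{p\in K}(u-\zeta)^2]\le C\,\mathbb E\big[\mathbf 1_{p\in K}(\operatorname{Var}_pu+|\nabla\bar u|^2)\big]\le Cn^q\|d\|^2.$$
The pair $(z,\zeta)$ is independent of $p$, so the triangle inequality gives $\sigma_K\le e+Cn^{q/2}\|d\|$.

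Let $e_\infty=\liminf_{T\to\infty}e$, which we may assume is finite. By (15),
$$\sigma_K\le e_\infty+C_K\sqrt{\frac{n^q}H\Big(e_\infty+\frac1H\Big)} .$$
Take $K$ with $\sigma_K>0$. If $n^q/H$ is bounded, this rules out $e_\infty\to0$ along any subsequence. If $n^q/H\to0$, it gives $\liminf e_\infty\ge\sigma_K$, and we let $K\uparrow\Xi$. Finally, $|\mathrm{Err}-e_\infty|\le\|\bar v-\rho\|\to0$.

**Proof of (b).** Use the fixed scalar body $\psi=\sum_{j=1}^{n-1}\omega_j\,r(S_{j-1})$ with $\sum_j\omega_j=1$. Take $\omega_j$ constant for $q=2$, and $\omega_j\propto\min(j,n-j)$ for $q=3$.

In an $m$-state Boyan's chain (Appendix A.7), state $m$ is reached within $m$ steps from anywhere. The equation $h-ph=r-\rho\mathbf 1$ therefore has a solution bounded by $2m$. It follows that any sum of $r(S_j)-\rho$ over at most $n$ consecutive times is a bounded-increment martingale plus $O(1)$, and has norm $O(\sqrt n)$. Summation by parts gives $\|\psi-\rho\|\to0$.

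With $\omega_0=\omega_n=0$,
$$\psi'-\psi=\sum_{j=1}^n(\omega_{j-1}-\omega_j)(r(S_{j-1})-\rho).$$
For constant weights this is $O(1/n)$. For tent weights, the coefficients are $O(n^{-2})$ and are constant on each of at most three intervals, so its norm is $O(n^{-3/2})$. In both cases $H\|\psi'-\psi\|^2\to0$.

Take $\alpha_k=1/(k+4)$ and fix $n$. By (4), the mean update is affine in $\theta$, with slope $-a$ for some $a>0$, and it vanishes at $\theta_*$ given by
$$(1-\gamma)\theta_*=\frac{\mathbb E[R\psi]}{\|\psi\|^2+\frac{\gamma H}2\|\psi'-\psi\|^2}.$$
The samples are bounded and independent. Hence, for a constant $C'$ depending on $n$ and $\gamma$,
$$\mathbb E(\theta_{k+1}-\theta_*)^2\le(1-2a\alpha_k+C'\alpha_k^2)\,\mathbb E(\theta_k-\theta_*)^2+C'\alpha_k^2 .$$
So $\theta_k\to\theta_*$ in $L^2$. As $n\to\infty$, we have $(1-\gamma)\theta_*\to\|\rho\|^2/\|\rho\|^2=1$, and therefore $\mathrm{Err}\to0$. ∎

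### A.6 Proof of Theorem 4

The prompts $Z$ and $Z'$ again have the same law, so $u_\circ$ exists, is unique and is bounded by $1$. For a fixed context in $A$, its fixed-point equation is the Bellman equation of the transition matrix
$$\tilde p(b|a)=\mathbb E[p(b|a)\mid S_0,\dots,S_{n-1},\,S=a].$$
Hence $u_\circ=(1-\gamma)v_{\tilde p}(S)$.

The proof of Lemma A.2(a) applies with $n-1$ transitions and the reweighting $\pi(p)\mu_p(S_0)\mu_p(a)$. Whenever all edge frequencies exceed $\eta$, it shows that $\tilde p$ is within $O(1/n)$ of the empirical transition matrix. Lemma A.1(a) then gives $|u_\circ-U_{\rm TD}|\le C/n$. For $p\in K$ and small enough $\eta$, the complementary event is exponentially unlikely by Lemma A.1(c). ∎

### A.7 Random Boyan's Chains Satisfy the Assumptions

The distribution of Wang et al. (2025a, Algorithm 2) has states $1,\dots,m$, where we take $m\ge3$. Each state $i\le m-2$ moves to $i+1$ with an independent uniformly distributed probability, and otherwise to $i+2$. State $m-1$ moves to $m$. The row $p(\cdot|m)$ is a normalized vector of independent uniform variables. Rewards and feature entries are independent and uniform on $[-1,1]$.

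*Assumption 3.1.* A change of variables gives $\pi\propto(\max_bp(b|m))^{-m}$, which is bounded, positive and Lipschitz. Since $\mu_p$ is not constant and $r$ has a density, $\sigma>0$.

*Assumption 3.2.* Features are distinct almost surely. So $A$ holds exactly when the number of distinct context columns equals the number of edges. On $A$, the states can be identified from the observed graph. State $m$ is the only one with a self-loop. After the edges leaving $m$ are deleted, state $i$ is the one whose longest path to $m$ has length $m-i$. The context then reveals $r$ and $\phi$.

*Assumption 3.3.* Let
$$g_t(x)=\min\{1,\max\{0,\,2+t^{-1}\log x\}\}.$$
This function vanishes for $x\le e^{-2t}$, equals $1$ for $x\ge e^{-t}$, and satisfies $\int_0^1x\,g_t'(x)^2\,dx=1/t$. For $x=p(b|a)$, the energy density of $g_t(x)$ is $g_t'(x)^2x(1-x)/\mu_p(a)$.

Let $\chi_t$ be the product of $g_t(p(b|m))$ over all $b$ and of $g_{e^{3t}}(p(b|a))$ over all other edges. Return times to $m$ are at most $m$, so $\mu_p(m)\ge1/m$. On the support of $\chi_t$, it follows that $\mu_p(a)\ge\mu_p(m)p(a|m)\ge e^{-2t}/m$. Every nonconstant entry of $p$ has a bounded marginal density. Hence
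$$\mathcal E(\chi_t)\le C\big(t^{-1}+e^{2t}e^{-3t}\big)\to0,$$
while $\chi_t\to1$ pointwise as $t\to\infty$. ∎
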